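# Optimal Error Exponents for Point Cloud Classification via Deep Set Linearized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep Set Linearized Optimal Transport classifier of Mahan, Moosmüller and Cloninger reduces a point cloud to one weighted average of its transport map from a reference measure. We ask how much statistical information this reduction loses. If each class is a convex family of shifts and scalings of a log-concave template, nothing is lost on the exponential scale. In every dimension and for every absolutely continuous reference, the classifier comes arbitrarily close to the best error exponents of any method. The number of reference points and the accuracy of the fitted maps can stay fixed as the clouds grow. For smooth, strongly log-concave templates we give a formula for weights that attain the Chernoff exponent exactly. We also show that optimality against all alternatives characterizes log-concavity. Finally, we construct log-concave classes on which DeepSets needs exponentially many pooled features in the dimension to reach a constant fraction of the optimal exponent.

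## 1 Introduction

Suppose that we observe $m$ independent points from an unknown probability measure on $\mathbb R^d$ and must decide which of two classes the measure belongs to. Class $i\in\{0,1\}$ consists of the measures $g_\sharp\mu_i$, where $\mu_i$ is a template and $g$ ranges over a convex set $\mathcal H_i$ of shifts and scalings. In flow cytometry, for instance, the points are a patient's cells, and $g$ can model an unknown offset and gain of the instrument.

Mahan, Moosmüller and Cloninger [MMC24] proposed a classifier for such data based on the linear optimal transport (LOT) embedding. They fit an input-convex neural network (ICNN) $\psi$ whose gradient transports a reference measure $\sigma$ approximately to the cloud. They then threshold
$$\frac1n\sum_{k=1}^n\langle W(x_k),\nabla\psi(x_k)\rangle,\qquad x_k\sim\sigma. \tag{1.1}$$
They report that this outperforms DeepSets [Z+17], and that it is often accurate before the transport maps have converged.

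The theory behind (1.1) says that the two classes of population measures are linearly separable after embedding [MC20]. It does not say how often a finite cloud is mislabeled, or whether another method would need far fewer points. We therefore ask: *does the error of (1.1) decay in $m$ as fast as that of the best possible classifier?*

We prove four results.

1. For log-concave templates, (1.1) comes arbitrarily close to every pair of error exponents that any classifier can achieve. It does so with a fixed number of reference points and with inexact maps (Theorem 4.2).
2. For smooth, strongly log-concave templates, an optimal weight function is the gradient of a log-likelihood ratio composed with one transport map. For a Gaussian reference we also get an error bound for every $m$ (Theorem 4.3).
3. The classifier is optimal for testing an absolutely continuous template against every alternative if and only if the template is log-concave (Theorem 4.4).
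4. There are log-concave classes on which DeepSets with $k$ pooled features achieves at most a fraction $O(k2^{-d})$ of the optimal exponent (Theorem 5.1).

The idea is as follows. By Sanov's theorem, an optimal classifier must separate relative entropy balls around the two classes. Around a log-concave measure these balls are convex in LOT coordinates. They stay convex when swept along a convex family of shifts and scalings, so a hyperplane separates them.

Our results concern fixed $d$ and large $m$. They show that good weights exist, and do not analyze how to learn them.

### 1.1 Related Work

The LOT embedding was introduced in [W+13]. Linear separability of population measures was proved in [P+18] for $d=1$, in [MC20] for shifts and scalings in any dimension, and in [K+22] for certain shearings. Finite-sample bounds on LOT distances appear in [C+23, MMC24]. These works do not compare classification error with the information-theoretic limit.

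When two classes are convex under *mixing*, the likelihood ratio of a least favorable pair gives an optimal or nearly optimal test [HS73, Bir84, GJN15]. Such a test is a DeepSets classifier of width one. Families of shifts and scalings are not convex under mixing, and Theorem 4.3 is a counterpart of this theory for convexity under *transport*. Optimal exponents for general classes are obtained from nonlinear functions of the whole empirical measure, following [Hoe65, ZG91]. Our contribution is that one linear functional of the transport map suffices.

For $d=1$, (1.1) with exact maps is a linear combination of order statistics. Local efficiency of such statistics for location and scale is classical [CGJ67], and their large deviations are studied in [GS81, Boi07]. We are not aware of an earlier result on optimal error exponents for linear functionals of multivariate transport maps.

Convexity of relative entropy along transport interpolations is due to McCann [Mc97] and, for an arbitrary base measure, to Ambrosio, Gigli and Savaré [AGS08, §9.4]. The latter also show that this convexity characterizes log-concavity. Our converse has to start from convexity of the sublevel sets alone.

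Width lower bounds for DeepSets, such as [ZB22, SNS26], concern the representation or approximation of set functions. Ours concerns classification error on random clouds.

## 2 Background: Optimal Transport and Error Exponents

We write $\mathcal P(\mathbb R^d)$ for the probability measures on $\mathbb R^d$, $\mathcal P_2(\mathbb R^d)$ for those with finite second moment, and $\lambda$ for Lebesgue measure. The bounded Lipschitz metric $d_{BL}$ metrizes weak convergence and is at most the Wasserstein distance $W_2$. We call a probability measure *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ convex.

### 2.1 Linear Optimal Transport Embedding

Fix $\sigma\in\mathcal P_2(\mathbb R^d)$ with density $f_\sigma$. Let $\Omega$ be the interior of the convex hull of its support, so that $\sigma(\Omega)=1$. For convex $\psi:\Omega\to\mathbb R$, put $\nu_\psi=(\nabla\psi)_\sharp\sigma$ and call $\psi$ a *potential* of $\nu_\psi$.

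By McCann's form of Brenier's theorem [Mc95], every $\nu\in\mathcal P(\mathbb R^d)$ has a potential, and its gradient $T_\sigma^\nu$ is unique $\sigma$-a.e. The LOT embedding is $\nu\mapsto T_\sigma^\nu$. A set $K$ of measures is *LOT-convex* if $\{\psi:\nu_\psi\in K\}$ is convex.

Let $\mathcal E$ be the group of maps $g(y)=c_gy+a_g$ with $c_g>0$, identified with $(0,\infty)\times\mathbb R^d$. If $\psi$ is a potential of $\nu$, then $g\psi:=c_g\psi+\langle a_g,\cdot\rangle$ is a potential of $g_\sharp\nu$.

Throughout, $\mathcal H_0,\mathcal H_1\subset\mathcal E$ are nonempty and convex. They need not be closed or bounded. We also fix reference points $x_1,x_2,\ldots\in\Omega$ whose closure contains $\operatorname{supp}\sigma$. An i.i.d. sequence from $\sigma$ has this property almost surely.

### 2.2 Error Exponents

Given a classifier for each cloud size $m$, let $\mathrm{err}_{i,m}$ be the supremum over $g\in\mathcal H_i$ of the probability of mislabeling a cloud drawn from $g_\sharp\mu_i$. The *error exponents* are
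$$E_i=\liminf_{m\to\infty}-\tfrac1m\log\mathrm{err}_{i,m},\qquad i=0,1 .$$

Write $D(\nu\|\mu)$ for relative entropy and $\mathcal B(\mu,r)=\{\nu:D(\nu\|\mu)\le r\}$. These balls are weakly compact. Let $\hat\mu_m$ be the empirical measure of $m$ samples from $\mu$. Sanov's theorem [DZ98, §6.2] gives, for every weakly closed set $F$,
$$\liminf_{m\to\infty}-\tfrac1m\log\mathbb P(\hat\mu_m\in F)\ge\inf_{\nu\in F}D(\nu\|\mu). \tag{2.1}$$

In the other direction, if events $A_m$ satisfy $\nu^{\otimes m}(A_m)\ge\frac12$ for infinitely many $m$, then
$$\liminf_{m\to\infty}-\tfrac1m\log\mu^{\otimes m}(A_m)\le D(\nu\|\mu). \tag{2.2}$$
To see this, intersect $A_m$ with the event that the log-likelihood ratio is at most $m(D(\nu\|\mu)+\epsilon)$. That event has $\nu^{\otimes m}$-probability tending to one.

Under any $\nu$, one of the two labels has probability at least $\frac12$ infinitely often. Hence, for all $\nu$ and all $g_i\in\mathcal H_i$,
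$$E_0\le D(\nu\|g_{0\sharp}\mu_0)\quad\text{or}\quad E_1\le D(\nu\|g_{1\sharp}\mu_1). \tag{2.3}$$

Our benchmark is a classifier that is told the shift and scaling in each class.

**Definition 2.1.** A pair $(s_0,s_1)$ is *oracle-achievable* if, for each $(g_0,g_1)\in\mathcal H_0\times\mathcal H_1$, some classifier has exponents $E_i\ge s_i$ for the two-point problem $g_{0\sharp}\mu_0$ versus $g_{1\sharp}\mu_1$.

For a two-point problem with densities $p_0,p_1$, the largest value of $\min(E_0,E_1)$ is the Chernoff information [Che52],
$$C(p_0,p_1)=\sup_{0<t<1}-\log\int p_0^{1-t}p_1^t\,d\lambda .$$
Put
$$C_*=\inf_{g_0\in\mathcal H_0,\ g_1\in\mathcal H_1}C(g_{0\sharp}\mu_0,g_{1\sharp}\mu_1).$$
Then $(C_*,C_*)$ is oracle-achievable, and every classifier has $\min(E_0,E_1)\le C_*$.

## 3 Convex Potentials

We need two known properties of potentials, and include the short proofs. The first shows that convexity turns weak control of $\nu_\psi$ into control of $\partial\psi$ at individual points.

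**Lemma 3.1.** *Suppose that $\nu_{\psi_j}\to\nu$ weakly. After adding constants and passing to a subsequence, $\psi_j$ converges locally uniformly on $\Omega$ to a potential $\psi$ of $\nu$, and $\nabla\psi_j\to\nabla\psi$ $\sigma$-a.e. Along this subsequence, for each $x\in\Omega$, every sequence $z_j\in\partial\psi_j(x)$ is bounded and has its limit points in $\partial\psi(x)$.*

*Proof.* Let $Q\subset\Omega$ be compact. Every open half-space whose boundary meets $Q$ has positive $\sigma$-mass. By compactness there are $R,\kappa>0$ such that
$$A_{x,v}=\{x':\|x'-x\|\le R,\ \langle x'-x,v\rangle\ge\kappa\}$$
has mass at least $\kappa$ for all $x\in Q$ and all unit vectors $v$. By tightness there is $M$ with $\sigma(\|\nabla\psi_j\|>M)<\kappa$ for all $j$.

Let $x\in Q$ and $0\ne z\in\partial\psi_j(x)$. Choose $x'\in A_{x,z/\|z\|}$ with $\|\nabla\psi_j(x')\|\le M$. Monotonicity of $\partial\psi_j$ gives
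$$\kappa\|z\|\le\langle z,x'-x\rangle\le\langle\nabla\psi_j(x'),x'-x\rangle\le MR .$$
The Arzelà–Ascoli theorem now gives a locally uniform limit $\psi$. The subgradient inequality passes to the limit, which proves the statement about $z_j$. It follows that $\nabla\psi_j\to\nabla\psi$ a.e., and so $\nu_\psi=\nu$. ∎

**Lemma 3.2** ([AGS08, §9.4]). *If $\mu$ is log-concave, then $\psi\mapsto D(\nu_\psi\|\mu)$ is convex. In particular, every ball $\mathcal B(\mu,r)$ is LOT-convex.*

*Proof.* We use the change of variables formula for the Alexandrov Hessian ([Mc97, Theorem 4.4], [AGS08, Lemma 5.5.3]). It states that $\nu_\psi\ll\lambda$ if and only if $\det\nabla^2\psi>0$ $\sigma$-a.e., and that in this case $f_\sigma=f_{\nu_\psi}(\nabla\psi)\det\nabla^2\psi$ $\sigma$-a.e. Positivity of the determinant is preserved by convex combinations. When it holds and $\mu$ has density $e^{-V}$,
$$D(\nu_\psi\|\mu)=\int\big(\log f_\sigma-\log\det\nabla^2\psi+V(\nabla\psi)\big)\,d\sigma .$$
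The integrand is convex in $(\nabla\psi,\nabla^2\psi)$. ∎

### 3.1 Separation from Finitely Many Reference Points

For convex $\psi$, let
$$Z_n(\psi)=\partial\psi(x_1)\times\cdots\times\partial\psi(x_n)\subset(\mathbb R^d)^n .$$
A *score* is an affine function $S(z)=\frac1n\sum_{k=1}^n\langle w_k,z_k\rangle-w_0$. This is (1.1) with $w_k=W(x_k)$ and threshold $w_0$.

**Proposition 3.3.** *Let $K_0,K_1\subset\mathcal P(\mathbb R^d)$ be nonempty, weakly compact, LOT-convex sets that contain no Dirac mass. Let $\mathcal G$ be the closure in $\mathcal E$ of $\{g_0^{-1}g_1:g_i\in\mathcal H_i\}$. Assume that $K_0\cap h_\sharp K_1=\emptyset$ for every $h\in\mathcal G$. Then there are $n$, a score $S$ and $\eta>0$ such that, for $i=0,1$,*
$$(-1)^iS<0\ \text{ on }Z_n(g\psi)\quad\text{whenever } g\in\mathcal H_i\text{ and } d_{BL}(\nu_\psi,K_i)<\eta .$$
*If $\mathcal H_0=\mathcal H_1=\{\mathrm{Id}\}$, Dirac masses may be allowed.*

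*Proof.* The set $Y_i^n=\bigcup\{Z_n(\psi):\nu_\psi\in K_i\}$ is convex, because $K_i$ is LOT-convex. Let $U_i^n$ be its open $1/n$-neighborhood in the norm $\max_k\|z_k\|$. Let $\mathcal E$ act on each of the $n$ components.

(a) *The sets $\mathcal H_iU_i^n$ are open and convex.* Openness is clear. For convexity, let $g_t=(1-t)g+tg'$ and $\tau=tc_{g'}/c_{g_t}\in[0,1]$. Then
$$(1-t)g(u)+tg'(u')=g_t\big((1-\tau)u+\tau u'\big).$$

(b) *They are disjoint for some $n$.* Otherwise, for every $n$ there are $h_n\in\mathcal G$ and $u_i^n\in U_i^n$ with $u_0^n=h_n(u_1^n)$. We apply compactness of $K_i$, Lemma 3.1 and a diagonal argument. They give potentials $\psi_i$ with $\nu_{\psi_i}\in K_i$ and a subsequence along which
$$u^n_{i,k}\to z_{i,k}\in\partial\psi_i(x_k)\qquad\text{for every }k .$$

For $\sigma$-a.e. $x$, both $\psi_i$ are differentiable at $x$ and some sequence $x_{k_j}$ tends to $x$. For such a sequence,
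$$z_{i,k_j}\to\nabla\psi_i(x). \tag{3.1}$$
Since $\nu_{\psi_i}$ is not a Dirac mass, neither sequence $(z_{i,k})_k$ is constant.

We have $u^n_{0,k}-u^n_{0,l}=c_{h_n}(u^n_{1,k}-u^n_{1,l})$ for all $k,l\le n$. Because $(z_{1,k})_k$ is not constant, $c_{h_n}$ has a finite limit. Because $(z_{0,k})_k$ is not constant, this limit is positive. Then $a_{h_n}$ converges as well, so $h_n\to h\in\mathcal G$. This convergence is the only use of the assumption on Dirac masses.

It follows that $z_{0,k}=h(z_{1,k})$ for all $k$. By (3.1), $\nabla\psi_0=h\circ\nabla\psi_1$ $\sigma$-a.e. Thus $\nu_{\psi_0}\in K_0\cap h_\sharp K_1$, a contradiction.

(c) Fix $n$ as in (b). Disjoint open convex sets are strictly separated by a hyperplane, so there is a score with $(-1)^iS<0$ on $\mathcal H_iU_i^n$.

For small $\eta$, the condition $d_{BL}(\nu_\psi,K_i)<\eta$ implies $Z_n(\psi)\subset U_i^n$. Otherwise, compactness of $K_i$ and Lemma 3.1 would give points outside $U_i^n$ converging to a point of $Y_i^n$. Since $Z_n(g\psi)=g(Z_n(\psi))$, the proof is complete. ∎

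## 4 Model Description and Optimality Results

An ICNN only approximates the transport map. We therefore require the classifier to be correct for every sufficiently accurate convex fit.

**Definition 4.1.** A *LOT classifier* consists of an integer $n$, a score $S$ and a tolerance $\delta>0$, all independent of $m$. Consider a cloud drawn from $g_\sharp\mu_i$, with empirical measure $\hat\nu$. A convex function $\psi$ is an *admissible fit* if $W_2(\nu_\psi,\hat\nu)\le c_g\delta$. The cloud counts as mislabeled if $(-1)^iS(z)\ge0$ for some admissible fit $\psi$ and some $z\in Z_n(\psi)$.

The set of mislabeled clouds is closed, by Lemma 3.1. The factor $c_g$ measures accuracy relative to the scale of the data. Every ICNN with $\|\nabla\psi-T_\sigma^{\hat\nu}\|_{L^2(\sigma)}\le c_g\delta$ is an admissible fit.

**Theorem 4.2.** *Let $\mu_0,\mu_1$ be log-concave. If $(s_0,s_1)$ is oracle-achievable and $0\le r_i<s_i$ for $i=0,1$, then some LOT classifier has $E_0\ge r_0$ and $E_1\ge r_1$. In particular,*
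$$\sup_{\text{LOT classifiers}}\min(E_0,E_1)=\sup_{\text{all classifiers}}\min(E_0,E_1)=C_* .$$

**Remark.** The tolerance does not shrink as $m$ grows. Thus one can stop training the transport maps at a fixed accuracy and give up an arbitrarily small part of the exponent. This supports the early stopping observed in [MMC24]. The proof uses compactness and gives no explicit bounds on $n$ or $\delta$.

*Proof.* Put $K_i=\mathcal B(\mu_i,r_i)$. These sets are weakly compact, contain no Dirac mass, and are LOT-convex by Lemma 3.2.

(a) We check the disjointness assumption of Proposition 3.3. Suppose that $h\in\mathcal G$ and that $\nu$ satisfies $D(\nu\|\mu_0)\le r_0$ and $D(\nu\|h_\sharp\mu_1)\le r_1$. Let $O$ be the intersection of the interiors of the supports of $\mu_0$ and $h_\sharp\mu_1$. Both supports are convex, so $\nu(O)=1$.

Let $\nu'$ be $\nu$ conditioned on a compact set $Q\subset O$. By dominated convergence, for $Q$ large enough,
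$$D(\nu'\|\mu_0)<s_0,\qquad D(\nu'\|h_\sharp\mu_1)<s_1 .$$
A log-concave density is positive and continuous in the interior of its support. Hence, as $h'\to h$, the log-density of $h'_\sharp\mu_1$ converges uniformly on $Q$. The second inequality therefore persists for some $h'=g_0^{-1}g_1$ with $g_i\in\mathcal H_i$.

The measure $g_{0\sharp}\nu'$ then has relative entropy less than $s_i$ with respect to $g_{i\sharp}\mu_i$ for both $i$. By (2.3), this contradicts oracle-achievability.

(b) Take $n,S,\eta$ from Proposition 3.3 and put $\delta=\eta/2$. The empirical measure of a cloud from $g_\sharp\mu_i$ can be written as $g_\sharp\hat\mu_{i,m}$, where $\hat\mu_{i,m}$ is sampled from $\mu_i$. Every admissible fit has the form $g\psi$ with $W_2(\nu_\psi,\hat\mu_{i,m})\le\delta$. So, whatever $g\in\mathcal H_i$ is, a mislabeled cloud satisfies
$$d_{BL}(\hat\mu_{i,m},K_i)\ge\eta/2 .$$
This inequality defines a closed set of measures disjoint from $\mathcal B(\mu_i,r_i)$. By (2.1), $E_i\ge r_i$. ∎

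### 4.1 The Optimal Weight Function

For regular templates we can write down the weights. In this subsection we use exact transport maps and replace the average in (1.1) by an integral.

Let $\mu_i$ have density $e^{-V_i}$, where $V_i$ is $\alpha$-strongly convex and has a Lipschitz gradient. Assume that $C_*>0$ and that the infimum defining $C_*$ is attained at some $(g_0,g_1)$. Attainment holds when the $\mathcal H_i$ are compact, by lower semicontinuity. Replacing $\mu_i$ by $g_{i\sharp}\mu_i$ and $\mathcal H_i$ by the convex set $\mathcal H_ig_i^{-1}$, we may assume that $g_0=g_1=\mathrm{Id}$.

Let $\ell=V_0-V_1$ be the log-likelihood ratio. The function $t\mapsto\log\int e^{t\ell}d\mu_0$ is convex and continuous on $[0,1]$ and vanishes at both ends. It therefore attains its minimum $-C_*$ at some $t\in(0,1)$. Define
$$d\nu_*=e^{t\ell+C_*}d\mu_0,\qquad T_*=T_\sigma^{\nu_*},\qquad W=\nabla\ell\circ T_* .$$
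Stationarity in $t$ gives $\int\ell\,d\nu_*=0$. Also $W\in L^2(\sigma)$, since $\nabla\ell$ is Lipschitz.

**Theorem 4.3.** *Under these assumptions, label a cloud with empirical measure $\hat\nu$ as class $1$ if and only if $S_*(\hat\nu)>0$, where*
$$S_*(\nu)=\int\langle W,\,T_\sigma^\nu-T_*\rangle\,d\sigma .$$
*Then $\min(E_0,E_1)=C_*$. If $\sigma$ is the standard Gaussian, there is a constant $A$, independent of $m$, such that*
$$\mathrm{err}_{i,m}\le\exp\Big(-m\big(C_*-A\,m^{-2/(3d+2)}\big)\Big)\qquad\text{for all }m\ge1,\ i=0,1 .$$

**Remark.** In LOT coordinates, the likelihood ratio statistic of the least favorable pair is $T\mapsto\int\ell(T)\,d\sigma$. The score $S_*$ is its first-order Taylor expansion at $T_*$.

*Proof.* For $\nu\in\mathcal P_2(\mathbb R^d)$, the definition of $\nu_*$ gives
$$\begin{aligned}D(\nu\|\mu_0)&=C_*+D(\nu\|\nu_*)+t\textstyle\int\ell\,d\nu,\\ D(\nu\|\mu_1)&=C_*+D(\nu\|\nu_*)-(1-t)\textstyle\int\ell\,d\nu .\end{aligned}\tag{4.1}$$

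(a) *A common tangent.* Let $T_s=(1-s)T_*+sT_\sigma^\nu$. By (4.1) and Lemma 3.2,
$$C_*+t\int\ell(T_s)\,d\sigma\le D(T_{s\sharp}\sigma\|\mu_0)\le(1-s)C_*+sD(\nu\|\mu_0).$$
Since $\nabla\ell$ is Lipschitz, $\int\ell(T_s)\,d\sigma=sS_*(\nu)+O(s^2)$. Subtract $C_*$, divide by $s$ and let $s\downarrow0$. The same argument applies to $\mu_1$, and we obtain
$$D(\nu\|\mu_0)\ge C_*+tS_*(\nu),\qquad D(\nu\|\mu_1)\ge C_*-(1-t)S_*(\nu). \tag{4.2}$$
The two classes play symmetric roles, so from now on we treat class $0$.

(b) *The template is the worst member of its class.* We claim that $S_*(g_\sharp\nu_*)\le0$ for $g\in\mathcal H_0$. Put $g_s=(1-s)\mathrm{Id}+sg$ and $\nu_s=g_{s\sharp}\nu_*$. With $V_*=(1-t)V_0+tV_1$,
$$D(\nu_s\|\nu_*)=\int(V_*\circ g_s-V_*)\,d\nu_*-d\log c_{g_s}.$$
This is differentiable in a two-sided neighborhood of $s=0$ and is minimal at $0$, so it is $o(s)$. Hence (4.1) gives
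$$D(\nu_s\|\mu_1)=C_*-(1-t)\,s\,S_*(g_\sharp\nu_*)+o(s).$$
Also $D(\nu_s\|g_{s\sharp}\mu_0)=D(\nu_*\|\mu_0)=C_*$.

Suppose that the claim fails, and take a small $s>0$. The pair $(g_{s\sharp}\mu_0,\mu_1)$ has its own parameter $t'\in(0,1)$. Averaging the identities (4.1) for that pair gives
$$C(g_{s\sharp}\mu_0,\mu_1)\le(1-t')D(\nu_s\|g_{s\sharp}\mu_0)+t'D(\nu_s\|\mu_1)<C_* .$$
This is impossible, because $g_s\in\mathcal H_0$.

By the claim,
$$S_*(g_\sharp\nu)=c_gS_*(\nu)+S_*(g_\sharp\nu_*)\le c_gS_*(\nu).$$
Therefore $\mathrm{err}_{0,m}\le\mathbb P(S_*(\hat\mu_{0,m})\ge0)$.

(c) *The exponent.* We have $\int e^{\alpha\|y\|^2/4}d\mu_0<\infty$. By Markov's inequality there is $M$ such that $\mathbb P(\int\|y\|^2d\hat\mu_{0,m}>M)\le e^{-mC_*}$ for all $m$. Consider
$$F=\Big\{\nu:\int\|y\|^2d\nu\le M,\ S_*(\nu)\ge0\Big\}.$$
Along a weakly convergent sequence in $F$, the transport maps are bounded in $L^2(\sigma)$. By Lemma 3.1 a subsequence converges a.e., and hence weakly in $L^2(\sigma)$. So $F$ is weakly closed. Now (2.1) and (4.2) give $E_0\ge C_*$.

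(d) *Finite $m$.* Let $\sigma$ be the standard Gaussian. We use two known results.

- Caffarelli's theorem [Caf00]: since $V_*$ is $\alpha$-strongly convex, $T_*$ is $\alpha^{-1/2}$-Lipschitz. Thus $W$ is Lipschitz.
- The stability theorem of Ruan [Rua26, Theorem 1.1] and Letrouit and Manole [LM26]: mean-zero potentials $\psi,\psi'$ of $\nu,\nu'\in\mathcal P_2(\mathbb R^d)$ satisfy $\|\psi-\psi'\|_{L^2(\sigma)}\le W_2(\nu,\nu')$.

Gaussian integration by parts then gives a constant $A_1$ with
$$|S_*(\nu)-S_*(\nu')|=\Big|\int(\langle x,W\rangle-\operatorname{div}W)(\psi-\psi')\,d\sigma\Big|\le A_1W_2(\nu,\nu').$$

Partition $\mathbb R^d$ into cubes $Q_j=h(j+[0,1)^d)$, $j\in\mathbb Z^d$, with $0<h\le1$. Let $m_j$ be the number of sample points in $Q_j$, and put $\tilde\mu=\sum_j\frac{m_j}{m}\mu_0(\cdot\mid Q_j)$. By the multinomial formula, a given histogram $(m_j)$ has probability at most $e^{-mD(\tilde\mu\|\mu_0)}$. Since $W_2(\hat\mu_{0,m},\tilde\mu)\le h\sqrt d$, (4.2) shows that
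$$D(\tilde\mu\|\mu_0)\ge C_*-A_1h\sqrt d\qquad\text{if }\hat\mu_{0,m}\in F .$$

It remains to count these histograms. Each is determined by $(m_j)_{j\ne0}$ and satisfies $\sum_jm_j\|j\|^2\le\Lambda:=2m(Mh^{-2}+d)$. For any $\tau>0$, their number is at most
$$e^{\tau\Lambda}\prod_{j\ne0}\big(1-e^{-\tau\|j\|^2}\big)^{-1}\le\exp\big(\tau\Lambda+A_2\tau^{-d/2}\big).$$
Here we expanded the logarithm and used $\sum_{j\ne0}e^{-u\|j\|^2}=O(u^{-d/2})$ for all $u>0$. Taking $\tau=\Lambda^{-2/(d+2)}$ gives
$$\mathbb P(\hat\mu_{0,m}\in F)\le\exp\Big(-mC_*+O\big(mh+(m/h^2)^{d/(d+2)}\big)\Big).$$
The choice $h=m^{-2/(3d+2)}$ finishes the proof. ∎

### 4.2 Necessity of Log-Concavity

Now take $\mathcal H_0=\mathcal H_1=\{\mathrm{Id}\}$, $\mu_0=\mu$ and $\mu_1=\nu$. By Stein's lemma, the supremum of $E_0$ over all classifiers with $\mathrm{err}_{1,m}\to0$ is $D(\nu\|\mu)$. We determine when LOT classifiers reach this value.

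**Theorem 4.4.** *Let $\mu\in\mathcal P(\mathbb R^d)$ with $\mu\ll\lambda$. The following are equivalent.*

1. *$\mu$ is log-concave.*
2. *For every $\nu\in\mathcal P_2(\mathbb R^d)$ and $0\le r<D(\nu\|\mu)$, some LOT classifier has $E_0\ge r$ and $\mathrm{err}_{1,m}\to0$.*
3. *For all potentials $\psi',\psi''$ of compactly supported measures,*
$$D(\nu_{(\psi'+\psi'')/2}\|\mu)\le\max\{D(\nu_{\psi'}\|\mu),\,D(\nu_{\psi''}\|\mu)\}.$$

**Remark.** Condition 3 involves a maximum, whereas log-concavity involves an average. We bridge this gap by using a second piece of mass to equalize the two entropies. A similar compensation underlies the results of [DK82] on quasiconvex sums.

*Proof.* **1 ⇒ 2.** Apply Proposition 3.3 to $K_0=\mathcal B(\mu,r)$ and $K_1=\{\nu\}$. Conclude as in step (b) of Theorem 4.2, using the law of large numbers for class $1$.

**2 ⇒ 3.** Put $\psi=(\psi'+\psi'')/2$ and suppose that
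$$\max\{D(\nu_{\psi'}\|\mu),D(\nu_{\psi''}\|\mu)\}<r<D(\nu_\psi\|\mu).$$
Take the classifier that condition 2 provides for $\nu=\nu_\psi$. With probability tending to one, $\psi$ is an admissible fit to a cloud from $\nu_\psi$. Since $\mathrm{err}_{1,m}\to0$, we have $S>0$ on $Z_n(\psi)$.

Choose $z'\in Z_n(\psi')$ and $z''\in Z_n(\psi'')$. Their midpoint lies in $Z_n(\psi)$, so we may assume that $S(z')>0$. Then every class-$0$ cloud within $W_2$-distance $\delta$ of $\nu_{\psi'}$ is mislabeled. This set of clouds has $\nu_{\psi'}^{\otimes m}$-probability tending to one. By (2.2), $E_0\le D(\nu_{\psi'}\|\mu)<r$, a contradiction.

**3 ⇒ 1.** Let $B_\epsilon(y)$ be the Euclidean ball of radius $\epsilon$ about $y$, and let $v_\epsilon$ be its volume. Let $G$ be the set where $p(y)=\lim_{\epsilon\to0}\mu(B_\epsilon(y))/v_\epsilon$ exists and is finite, and set $p=0$ elsewhere. The complement of $G$ is null, and $p$ is a density of $\mu$. Put $P=\{p>0\}$.

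(a) *Choice of points.* For a.e. $(a,b)\in P\times P$, we have $a\ne b$ and there is $s>0$ such that
$$q:=b+s(b-a)\in P,\qquad \tfrac{a+b}2,\ \tfrac{a+q}2,\ \tfrac{b+q}2\in G .$$
Indeed, for each $s=1/j$ the conditions involving $G$ exclude a null set of pairs. Moreover, $1_P(b+(b-a)/j)\to1_P(b)$ in $L^1_{loc}(\mathbb R^{2d})$, and hence a.e. along a subsequence. Fix such points $a,b,q$.

(b) *Two measures of equal entropy.* Write $\mu[y,\epsilon]$ for $\mu$ conditioned on $B_\epsilon(y)$. For $\theta\in(0,1)$, put
$$\xi=\frac{\theta}{2d(1-\theta)}\log\frac{p(b)}{p(a)}$$
and define
$$\nu'_\epsilon=\theta\mu[a,\epsilon]+(1-\theta)\mu[q,\epsilon e^{\xi}],\qquad \nu''_\epsilon=\theta\mu[b,\epsilon]+(1-\theta)\mu[q,\epsilon e^{-\xi}].$$
Let $\kappa_\epsilon=\theta\log\theta+(1-\theta)\log\frac{1-\theta}{p(q)}-\log v_\epsilon$. As $\epsilon\to0$,
$$\begin{aligned}D(\nu'_\epsilon\|\mu)-\kappa_\epsilon&\to-\theta\log p(a)-(1-\theta)d\,\xi,\\ D(\nu''_\epsilon\|\mu)-\kappa_\epsilon&\to-\theta\log p(b)+(1-\theta)d\,\xi .\end{aligned}$$
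By the choice of $\xi$, both limits equal $-\theta\log\sqrt{p(a)p(b)}$.

(c) *Their midpoint.* The two measures converge weakly to $\theta\delta_a+(1-\theta)\delta_q$ and $\theta\delta_b+(1-\theta)\delta_q$. Both $q-a$ and $q-b$ are positive multiples of $b-a$. So the two limiting transport maps send the same half-space, of $\sigma$-mass $1-\theta$, to $q$. By Lemma 3.1, the maps $T_\sigma^{\nu'_\epsilon}$ and $T_\sigma^{\nu''_\epsilon}$ converge to them in $\sigma$-probability.

Let $\nu_\epsilon$ be the pushforward of $\sigma$ by $\frac12(T_\sigma^{\nu'_\epsilon}+T_\sigma^{\nu''_\epsilon})$. For small $\epsilon$, it is carried by four disjoint balls $B^1,\ldots,B^4$ with centers
$$\tfrac{a+b}2,\quad q,\quad\tfrac{a+q}2,\quad\tfrac{b+q}2 .$$
Their radii are $\epsilon$, $\epsilon\cosh\xi$, $O(\epsilon)$ and $O(\epsilon)$. Their masses $\pi_j=\nu_\epsilon(B^j)$ tend to $\theta$, $1-\theta$, $0$ and $0$. Jensen's inequality gives
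$$D(\nu_\epsilon\|\mu)+\log v_\epsilon\ge\sum_{j=1}^4\pi_j\log\frac{\pi_j}{\mu(B^j)/v_\epsilon}.$$
The centers lie in $G$, so the ratios $\mu(B^j)/v_\epsilon$ are bounded. Hence the last two terms have nonnegative lower limit, and
$$\liminf_{\epsilon\to0}\big(D(\nu_\epsilon\|\mu)-\kappa_\epsilon\big)\ge-\theta\log p\big(\tfrac{a+b}2\big)-(1-\theta)d\log\cosh\xi .$$
By condition 3 and step (b), the left side is at most $-\theta\log\sqrt{p(a)p(b)}$. Divide by $\theta$ and let $\theta\to0$. Since $\log\cosh\xi=O(\theta^2)$, we get
$$p\big(\tfrac{a+b}2\big)\ge\sqrt{p(a)p(b)}\qquad\text{for a.e. }(a,b)\in\mathbb R^{2d}. \tag{4.3}$$

(d) *Removing the null set.* The Prékopa–Leindler inequality in the form of Brascamp and Lieb [BL76] states that nonnegative integrable functions $f_1,f_2$ satisfy
$$\int\operatorname*{ess\,sup}_u\sqrt{f_1(y-u)f_2(y+u)}\,dy\ge\Big(\int f_1\int f_2\Big)^{1/2}.$$
Apply it to $p1_{B_\epsilon(a)}$ and $p1_{B_\epsilon(b)}$. By (4.3) and Fubini's theorem,
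$$\mu\big(B_\epsilon(\tfrac{a+b}2)\big)^2\ge\mu(B_\epsilon(a))\,\mu(B_\epsilon(b))\qquad\text{for all }a,b .$$
So the continuous function $y\mapsto\mu(B_\epsilon(y))/v_\epsilon$ is log-concave. Its lower limit as $\epsilon\to0$ is log-concave and equals $p$ a.e. ∎

## 5 Comparison with DeepSets

A *DeepSets classifier of width $k$* gives label $1$ to a cloud $y_1,\ldots,y_m$ exactly when
$$\rho\Big(\frac1m\sum_{j=1}^m\phi(y_j)\Big)>0 .$$
We allow any continuous $\rho:\mathbb R^k\to\mathbb R$ and any Borel $\phi:\mathbb R^d\to\mathbb R^k$ that is integrable under each member of the two classes. As for LOT classifiers, the parameters do not depend on $m$.

For a two-point problem with smooth, strongly log-concave templates, width one is optimal: take $\phi=\ell$. A bounded unknown shift changes this, even though a single LOT score remains optimal.

**Theorem 5.1.** *There is an absolute constant $A$ with the following property. Let $d\ge1$ and $L\ge2$ be integers. Let $\mu_0$ be the standard Gaussian, and let $\mathcal H_0=\mathcal H_1$ be the shifts of length at most $1$. Then there is a template $\mu_1=e^{-V_1}$ with $\frac12I\preceq\nabla^2V_1\preceq2I$ such that $C_*\ge(Ad^4L^8)^{-1}$ and every DeepSets classifier of width $k$ satisfies*
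$$\min(E_0,E_1)\le\frac{Ak}{L^d}\,C_* .$$

**Remark.** Theorems 4.2 and 4.3 apply to these classes. Taking $L=2$ shows that DeepSets needs width of order at least $2^d$ to achieve a fixed fraction of $C_*$. Letting $L$ grow shows that no fixed width achieves a fixed fraction for all log-concave templates, even when $d=1$. The radial oscillation used below is reminiscent of [ES16], and the dimension count is in the spirit of [Bar93].

*Proof.* We identify measures with their densities. Write $\gamma_a$ for the density of $N(a,I)$, and put $\gamma=\gamma_0$. Define
$$N=L^d,\qquad\omega=3L^2\sqrt d,\qquad\varepsilon=\frac1{12d\omega^2},\qquad u(y)=e^{-\|y\|^2/(2d)}\cos\big(\tfrac\omega2\|y\|^2+\theta\big).$$
Adding $\pi$ to $\theta$ changes the sign of $u$, so we can choose $\theta$ with $\int u\gamma=0$. Let $\mu_1=(1+\varepsilon u)\gamma$.

(a) *Log-concavity.* We have $u=\operatorname{Re}(e^{i\theta}e^{-\zeta\|y\|^2/2})$ with $\zeta=1/d-i\omega$ and $|\zeta|^2\le2\omega^2$. Differentiating gives
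$$\|\nabla u\|^2\le|\zeta|^2\tfrac de\le d\omega^2,\qquad\|\nabla^2u\|\le|\zeta|^2\tfrac{2d}e+|\zeta|\le3d\omega^2 .$$
Since $1+\varepsilon u\ge\frac12$, the stated bounds follow from
$$\nabla^2V_1=I-\frac{\varepsilon\nabla^2u}{1+\varepsilon u}+\frac{\varepsilon^2\,\nabla u\,\nabla u^{\top}}{(1+\varepsilon u)^2}.$$

(b) *Shifts of $u$ are nearly orthogonal.* By a volume argument, the closed unit ball contains a $1/L$-separated set $\mathcal N$ of $N$ points. For $\|a\|\le1$ and $b,b'\in\mathcal N$, put
$$\Gamma^a_{bb'}=\int u(y-b)\,u(y-b')\,\frac{\gamma_b\gamma_{b'}}{\gamma_a}\,dy .$$
The positive weight $e^{-(\|y-b\|^2+\|y-b'\|^2)/(2d)}\gamma_b\gamma_{b'}/\gamma_a$ is a multiple of a Gaussian density with covariance $s^2I$, where $s^2=(1+2/d)^{-1}\ge\frac13$. Its mass is at most $e^{\langle b-a,b'-a\rangle}\le e^4$. The rest of the integrand is
$$\tfrac12\cos\big(\omega\langle y,b'-b\rangle+\text{const}\big)+\tfrac12\cos\big(\omega\|y-\tfrac{b+b'}2\|^2+\text{const}\big).$$

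Let $Y$ be Gaussian with covariance $s^2I$ and arbitrary mean. For $b\ne b'$,
$$|\mathbb Ee^{i\omega\langle Y,b'-b\rangle}|\le e^{-3L^2d/2}\le\tfrac1N,\qquad|\mathbb Ee^{i\omega\|Y\|^2}|\le(1+4\omega^2s^4)^{-d/4}\le\tfrac1N .$$
So the off-diagonal entries of $\Gamma^a$ have modulus at most $e^4/N$, and the diagonal entries are at most $e^4$. Hence
$$\|\Gamma^a\|_{op}\le2e^4 . \tag{5.1}$$
The same computation with $a=b=b'=0$ gives
$$\int u^2\gamma\ge\tfrac12(1+2/d)^{-d/2}(1-1/N)\ge\tfrac1{4e}.$$

(c) *The optimal exponent.* Since $|u|\le1$, the total variation distance satisfies $\mathrm{TV}(\gamma,\mu_1)=\frac\varepsilon2\int|u|\gamma\ge\frac\varepsilon{8e}$. Since $\mu_1$ is even, for every $a\in\mathbb R^d$ we have
$$\mathrm{TV}(\gamma,\gamma_a)\le\mathrm{TV}(\gamma_{-a},\gamma_a)\le2\,\mathrm{TV}(\gamma_a,\mu_1).$$
The triangle inequality then gives $\mathrm{TV}(\gamma_a,\mu_1)\ge\frac\varepsilon{24e}$. Any two densities satisfy $C(p_0,p_1)\ge-\log\int\sqrt{p_0p_1}\ge\frac12\mathrm{TV}(p_0,p_1)^2$. Therefore
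$$C_*\ge\frac{\varepsilon^2}{1152\,e^2}. \tag{5.2}$$

(d) *A shift that the features miss.* Fix $\phi$. Let $\Delta_b=\varepsilon u(\cdot-b)\gamma_b$ and $v_b=\int\phi\,\Delta_b\in\mathbb R^k$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal N}$ onto the row space of the matrix with columns $v_b$, $b\in\mathcal N$. Since $\operatorname{tr}\Pi\le k$, some $a\in\mathcal N$ satisfies
$$\sum_b\Pi_{ba}^2=\Pi_{aa}\le k/N,\qquad v_a=\sum_b\Pi_{ba}v_b .$$
Put $\eta=\sum_b\Pi_{ba}\Delta_b$. Then $\int\eta=0$ and $\int\phi\,\eta=v_a$. By (5.1), $\int\eta^2/\gamma_a\le2e^4\varepsilon^2k/N$.

The class members with shift $a$ are $p_0=\gamma_a$ and $p_1=\gamma_a+\Delta_a\ge\gamma_a/2$. With $\tau=\int\eta_+=\int\eta_-$, define the probability densities
$$\nu_0=\frac{p_0+\eta_+}{1+\tau},\qquad\nu_1=\frac{p_1+\eta_-}{1+\tau}.$$
Their difference is a multiple of $\eta-\Delta_a$, so they have the same pooled feature $z=\int\phi\,\nu_0=\int\phi\,\nu_1$. Moreover,
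$$D(\nu_i\|p_i)\le\chi^2(\nu_i\|p_i)\le\int\frac{\eta^2}{p_i}\le\frac{4e^4\varepsilon^2k}{N}. \tag{5.3}$$

(e) *Conclusion.* Let $\mathcal A$ be the smallest affine subspace containing $\phi(y)$ for a.e. $y$. It contains $z$ and, almost surely, the pooled feature of every cloud.

Suppose first that $\rho\le0$ on a neighborhood of $z$ in $\mathcal A$. Then clouds from $\nu_1$ receive label $0$ with probability tending to one. By (2.2), $E_1\le D(\nu_1\|p_1)$.

Otherwise there are points $z'\in\mathcal A$ arbitrarily close to $z$ with $\rho(z')>0$. Consider the linear map $f\mapsto\int\phi f\,\nu_0$ on bounded functions with $\int f\,\nu_0=0$. A vector $v$ is orthogonal to its range exactly when $\langle v,\phi\rangle$ is a.e. constant, so the range is $\mathcal A-z$. Thus $z'$ is the pooled feature of a density $\nu_0'=(1+f)\nu_0$ with $\|f\|_\infty=O(\|z'-z\|)$. Clouds from $\nu_0'$ receive label $1$ with probability tending to one. By (2.2), $E_0\le D(\nu_0'\|p_0)$, and the right side tends to $D(\nu_0\|p_0)$ as $z'\to z$.

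In both cases, (5.2) and (5.3) give $\min(E_0,E_1)\le4608\,e^6\,(k/N)\,C_*$. The lower bound on $C_*$ is (5.2) with $\varepsilon=(108\,d^2L^4)^{-1}$. ∎
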